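# On Instance-Optimal Private Ranking with Pairwise Comparisons on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the differentially private release of Bradley–Terry–Luce scores for $n$ items when the comparison graph is arbitrary. For each pair of items we identify a hardness parameter $\rho(i,j)$, the least cost of a unit flow that is charged for both its energy and its congestion. No private algorithm can estimate the score difference of the pair to a smaller order, even if it ignores all other pairs. We then propose Ranking with Locally Optimal Flows (Rank-LOF), which releases a single $\varepsilon$-differentially private score vector whose error is within a factor $O(\log^9 n)$ of this benchmark for *all pairs at once*. This holds on every connected graph in which each compared pair is compared $\Omega(\log n)$ times. For the entrywise error the factor is $O(\log n)$, which cannot be improved. The graph structure is essential: with general linear features, the factor can be nearly $\sqrt n$.

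## 1 Introduction

Pairwise comparisons are used to rank products, essays, policy proposals and language models. Each comparison records the opinion of a person, and the published scores should not reveal it. Differential privacy (DP) (Dwork et al. 2006) makes this requirement precise.

In this work, we consider private ranking when the compared pairs form an arbitrary graph. Such graphs can have dense communities, bottlenecks and long chains, so some score differences are far easier to estimate than others. Without privacy, the difficulty is described by effective resistance. With privacy, optimal entrywise rates are known for Erdős–Rényi graphs, in which all pairs are alike. To our knowledge, two questions have remained open on general graphs. How accurately can a given score difference be estimated privately? Can one private score vector deliver that accuracy for every pair?

Our starting point is the *locally optimal weights* that Chen and Tan (2024) introduced for offline reinforcement learning from human feedback. For each target difference, they combine empirical log-odds with the unbiased weights of least variance proxy. On a graph, unbiased weights are unit flows. We charge the flow for its sensitivity as well as its variance, and this answers the first question.

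However, the resulting estimates are no longer transitive, and the pairs compete for one privacy budget. Releasing them by composition loses a polynomial factor in $n$. Our main result is that on every graph this competition can be resolved at polylogarithmic cost.

### 1.1 Related Works

**Ranking on General Graphs:** Shah et al. (2016) related the minimax error to the graph Laplacian. Hendrickx et al. (2019) identified the role of resistance when each edge is compared many times. Pairwise and entrywise bounds appear in Chen (2023), Han et al. (2026) and Yang and Ma (2026). These works do not consider privacy.

**Private Ranking:** The closest work is Cai et al. (2025). For an Erdős–Rényi graph of density $p$, they obtain the optimal entrywise rate $\sqrt{\log n/(np)}+\log n/(np\varepsilon)$. Xu et al. (2024) and Xia and Gu (2026) also study randomly sampled pairs. Chowdhury et al. (2024) bound aggregate errors for linear rewards under label privacy. The private algorithm of Chen and Tan (2024), DP-RL-LOW, allows general designs. It keeps the non-private weights and perturbs every edge independently, which can cost a polynomial factor in $n$ (Section 3.1).

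Our results cover all graphs and distinguish between pairs. They do not subsume those of Cai et al. (2025), who on Erdős–Rényi graphs save a logarithm, need only one comparison per edge, and also protect which pair was compared.

### 1.2 Our Contributions

1. We prove a lower bound of order $\min\{\rho(i,j),1\}$ for each pair on each graph. It can exceed the bounds given by effective resistance and minimum cut by a polynomial factor.
2. We design Rank-LOF, which meets all these lower bounds simultaneously within a factor $O(\log^9 n)$. The factor does not depend on the graph, the sample sizes, $\varepsilon$ or the confidence level.
3. We determine the entrywise minimax error on every graph within a factor $O(\log n)$, and show that this gap from the single-pair benchmark is necessary on a path.
4. We obtain pair-dependent conditions for private top-$k$ identification, and extend the results to real-valued comparisons, where no replication is needed.

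## 2 Preliminaries and Problem Setup

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ items, with its edges oriented arbitrarily. For $x\in\mathbb R^V$ and $e=(u,v)$, write $\nabla x_e=x_u-x_v$. The pair $e$ is compared $m_e$ times. The outcomes, or *labels*, are independent, and $u$ wins with probability $1/(1+\exp(-\nabla\theta_e))$. The error of an estimate $\hat\theta$ on a pair is
$$\mathrm{err}(i,j)=|(\hat\theta_i-\hat\theta_j)-(\theta_i-\theta_j)|.$$

**Assumption 2.1** (Bounded Scores). $\theta\in[-L,L]^V$ for a known constant $L$.

**Assumption 2.2** (Replication). $m_e\ge C_0\log n$ for all $e\in E$, where $C_0$ is a sufficiently large constant.

All unspecified constants depend only on $L$.

**Definition 2.3** (Differential Privacy with Labels). The graph and the counts $m_e$ are public. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(y)\in\mathcal Z)\le e^\varepsilon\,\mathbb P(\mathcal M(y')\in\mathcal Z)+\delta$ for all measurable $\mathcal Z$ and all label vectors $y,y'$ that differ in one entry. It is $\varepsilon$-DP if $\delta=0$.

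Fix $\varepsilon\in(0,1]$ and a failure probability $e^{-t}$, where $t\ge\max\{3,\log n\}$. A *flow* $f\in\mathbb R^E$ has *demand* $b\in\mathbb R^V$ if $\langle f,\nabla x\rangle=\langle b,x\rangle$ for all $x$. It is a *unit flow* from $i$ to $j$ if $b=\mathbf 1_i-\mathbf 1_j$. Define
$$c_e=\frac{m_e}{t},\quad \kappa_e=\frac{\varepsilon m_e}{t},\quad \|f\|_c=\Big(\sum_e\frac{f_e^2}{c_e}\Big)^{1/2},\quad \|f\|=\max\Big\{\|f\|_c,\ \max_e\frac{|f_e|}{\kappa_e}\Big\}.$$
The first term of $\|f\|$ measures the sampling error of the weights $f$. The second measures the noise needed to privatize them.

**Definition 2.4** (Locally Optimal Flows). A *locally optimal flow* for $(i,j)$ is a unit flow from $i$ to $j$ that minimizes $\|f\|$. The minimum is the *hardness* $\rho(i,j)$, and $\rho_{\max}=\max_{i,j}\rho(i,j)$. For $\Omega\subseteq V$, we define $\rho_\Omega$ in the same way using only edges inside $\Omega$, with value $\infty$ if no flow exists.

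Both $\rho$ and $\rho_\Omega$ satisfy the triangle inequality. If all $m_e$ equal $m$, then
$$\rho(i,j)=\max\Big\{\sqrt{\tfrac{t|i-j|}{m}},\tfrac{t}{\varepsilon m}\Big\}\ \text{ on a path},\qquad \rho(i,j)\asymp\sqrt{\tfrac{t}{nm}}+\tfrac{t}{\varepsilon nm}\ \text{ on a complete graph}.$$

Minimizing the two terms of $\|f\|$ separately gives $\sqrt{tR^{\rm eff}_{ij}}$ and $t/(\varepsilon\,\mathrm{cut}_{ij})$, where the effective resistance and minimum cut use the weights $m_e$. These do not determine $\rho$. For example, join $i$ and $j$ by one edge and by $k$ disjoint paths of length $k^3$, and let $\varepsilon=\sqrt{t/m}/k$. Both separate minima are at most $\sqrt{t/m}$. A unit flow sends at least half its value either along the edge or along the paths, and in both cases its norm is at least $(k/2)\sqrt{t/m}$.

One might hope for simultaneous optimality in the whole linear model of Chen and Tan (2024). There, $\theta_i=\langle\phi(i),\vartheta\rangle$ for known features $\phi$, and $\rho(i,j)$ is the least $\|f\|$ subject to $\sum_{e=(u,v)}f_e(\phi(u)-\phi(v))=\phi(i)-\phi(j)$. The next result rules this out.

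**Proposition 2.5** (Impossibility for General Features). *For every power of two $d$, there are a linear design with $2d+1$ items and an $\varepsilon\in(0,1]$ with the following property. For every $\varepsilon$-DP algorithm there is a parameter satisfying Assumption 2.1 under which, with probability at least $1-e^{-d/16}$, some pair has $\mathrm{err}(i,j)\ge\frac{\sqrt d}{32t}\rho(i,j)>0$.*

## 3 The Proposed Algorithm: Rank-LOF

The algorithm has three components: edge statistics, ladders and covers.

**Edge Statistics:** Let $\beta=1/(1+e^{2L})$ and $K=4/\beta$. Let $\bar W_e$ be the number of wins of $u$ on $e=(u,v)$, clipped to $[k_e,m_e-k_e]$, where $k_e=\lfloor\beta m_e/2\rfloor$. With $H_k=\sum_{s=1}^k1/s$, set
$$Y_e=H_{\bar W_e}-H_{m_e-\bar W_e}.\tag{1}$$
Harmonic numbers replace logarithms to reduce bias, as in entropy estimation (Grassberger 2003).

**Lemma 3.1.** *Changing one label on $e$ changes $Y_e$ by at most $K/m_e$. Moreover, $|\mathbb EY_e-\nabla\theta_e|\le1/(n\sqrt{m_e})$.*

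**Ladders:** A ladder connects a set of items using flows whose *total* load is comparable to the load allowed for one flow. Let $R=\lceil16\log n\rceil$.

**Definition 3.2** (Ladder). For $T\subseteq\Omega\subseteq V$, a *$\Delta$-ladder on $T$ in $\Omega$* is a chain $T=U_0\supset\dots\supset U_r$, where $r\le R$ and $U_r$ consists of a single *root*. Each $v\in U_{s-1}\setminus U_s$ carries a probability vector $\mu_v$ on $U_s$ and a flow $g_v$ inside $\Omega$ with demand $\mathbf 1_v-\mu_v$. These flows satisfy
$$|g_{v,e}|\le1,\qquad\|g_v\|_c\le16\Delta,\qquad\sum_v|g_{v,e}|\le16R\Delta\kappa_e.\tag{2}$$

**Proposition 3.3** (Existence of Ladders). *If $T$ has $\rho_\Omega$-diameter at most $\Delta$, there is a $\Delta$-ladder on $T$ in $\Omega$.*

**Covers:** One ladder on $V$ gives every pair the accuracy of the hardest pair. Easier pairs need local ladders, and these must rarely share an edge. Let
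$$\ell=\lceil\log_2n\rceil+1,\qquad J=4\ell\lceil\log\ell\rceil,\qquad B=2048J^2\ell^2.$$

**Proposition 3.4** (Existence of Covers). *For every $\alpha>0$ there is a list of pairs $T\subseteq\Omega\subseteq V$, called an $\alpha$-cover, such that:*

1. *every $i,j$ with $\rho(i,j)\le\alpha$ lie together in some $T$;*
2. *each $T$ has $\rho_\Omega$-diameter at most $2600J^2\alpha$;*
3. *each vertex lies in $\Omega$ for at most $B$ members of the list.*

Propositions 3.3 and 3.4 hold for any graph, connected or not, and any positive $c_e,\kappa_e$. It is important that part 2 measures the diameter *inside* $\Omega$.

A *plan* is a list of ladders together with a tolerance $\tau_{ij}$ for each pair. It does not depend on the labels. We use two plans.

- The *entrywise plan* is a single $\rho_{\max}$-ladder on $V$, with $\tau_{ij}=\rho_{\max}$.
- The *pairwise plan* has $\tau_{ij}=\rho(i,j)$. The *scale* of a pair is the number $\alpha\in2^{\mathbb Z}$ with $\rho(i,j)\in(\alpha/2,\alpha]$. For each scale that occurs, let $G_\alpha$ retain the edges with $w_e:=\min\{\sqrt{c_e},\kappa_e\}\ge1/(n^2\alpha)$. Working in $G_\alpha$, take a $2\alpha$-cover and a $5200J^2\alpha$-ladder for each of its members.

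In the pairwise plan, every pair lies in a ladder of its own scale (Appendix E). We assign the pair to one such ladder.

> **Algorithm 1: Ranking with Locally Optimal Flows (Rank-LOF)**
>
> **Input:** The graph, the counts, the labels, $\varepsilon$ and $t$.
> **Output:** A score vector $\hat\theta$.
>
> 1. Build the plan and its congestion $\Gamma=\max_e\sum_{\text{ladders}}\sum_v|g_{v,e}|/(\Delta\kappa_e)$, where $\Delta$ is the parameter of the ladder.
> 2. Compute $Y$ from Eqn. (1).
> 3. For each ladder and each non-root $v$ in it, let $Z_v=\langle g_v,Y\rangle+\xi_v$. The $\xi_v$ are independent Laplace variables of scale $K\Gamma\Delta/t$.
> 4. In each ladder, set $x_{\rm root}=0$ and recursively $x_v=Z_v+\sum_u\mu_v(u)x_u$.
> 5. For each pair, let $D_{ij}=x_i-x_j$ in its assigned ladder.
> 6. Return $\hat\theta\in\arg\min_{y\in[-L,L]^V}\max_{i<j}|y_i-y_j-D_{ij}|/\tau_{ij}$.

**Computational Complexity:** The proofs are constructive. Building a plan requires polynomially many convex programs of polynomial size, path decompositions, and a constant expected number of random colorings per level of a ladder. Step 6 is a linear program.

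### 3.1 Upper Bound of Rank-LOF

**Theorem 3.5** (Instance-Dependent Upper Bound). *With the pairwise plan, Rank-LOF is $\varepsilon$-DP. Under Assumptions 2.1 and 2.2, with probability at least $1-e^{-t}$,*
$$\mathrm{err}(i,j)\le C_{\rm up}\log^9n\cdot\min\{\rho(i,j),1\}\qquad\text{for all }i,j\in V.$$

**Theorem 3.6** (Entrywise Upper Bound). *With the entrywise plan, Rank-LOF is $\varepsilon$-DP. Under the same assumptions, with probability at least $1-e^{-t}$,*
$$\max_{i,j}\mathrm{err}(i,j)\le C_{\rm up}\log n\cdot\min\{\rho_{\max},1\}.$$

For comparison, let $m_e=m$ and $t=\log n$. To first order, the independent edge noise of DP-RL-LOW contributes $\sqrt n/(\varepsilon m)$ between the ends of a path and $1/(\varepsilon m\sqrt n)$ on a complete graph. The privacy terms in Theorem 3.6 are $\log^2n/(\varepsilon m)$ and $\log^2n/(\varepsilon mn)$. They also hold under pure DP, whereas DP-RL-LOW needs $\delta>0$.

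## 4 Instance-Dependent Lower Bound

We begin with two lemmas. The first is a variant of a lemma of Karwa and Vadhan (2018).

**Lemma 4.1.** *Let $P$ and $Q$ be product distributions on binary labels whose mean vectors are within $\ell_1$-distance $D$. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $Q(\mathcal M\in\mathcal Z)\le e^{2\varepsilon D}\big(P(\mathcal M\in\mathcal Z)+\delta D\big)$ for every $\mathcal Z$.*

The second lemma describes the dual of a locally optimal flow. Define the Huber function and the *energy* of $x:\Omega\to\mathbb R$ by
$$h_e(z)=\max_{|u|\le\kappa_e}\Big(uz-\frac{u^2}{2c_e}\Big),\qquad\mathcal E_\Omega(x)=\sum_{e\text{ inside }\Omega}h_e(\nabla x_e),\qquad\mathcal E=\mathcal E_V.$$

**Lemma 4.2.** *(a) Every flow $f$ inside $\Omega$ satisfies $\sum_e|f_e||\nabla x_e|\le\|f\|(\mathcal E_\Omega(x)+\frac12)$. In particular, $|x_i-x_j|\le\rho_\Omega(i,j)(\mathcal E_\Omega(x)+\frac12)$.*

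*(b) If $0<r<\infty$ and $\rho_\Omega(i,j)\ge r$, there is $x:\Omega\to[0,r]$ with $x_i=r$, $x_j=0$ and $\mathcal E_\Omega(x)\le1$.*

Let $\lambda=\min\{1/5,L/2\}$.

**Theorem 4.3** (Instance-Dependent Lower Bound). *Let $\|\theta\|_\infty\le L/2$ and $i\ne j$. There is $\theta'\in[-L,L]^V$ with*
$$\theta'_i-\theta'_j=\theta_i-\theta_j-\lambda\min\{\rho(i,j),1\}$$
*such that every $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon e^{-t}$ satisfies, for all $\mathcal Z$,*
$$\mathbb P_\theta(\mathcal M\notin\mathcal Z)+\mathbb P_{\theta'}(\mathcal M\in\mathcal Z)>2e^{-t}.\tag{3}$$
*Consequently, under $\theta$ or $\theta'$, we have $\mathrm{err}(i,j)\ge\frac\lambda2\min\{\rho(i,j),1\}$ with probability greater than $e^{-t}$.*

This bound applies even to an algorithm that knows both candidate parameters and spends its whole budget on one pair. Theorem 3.5 competes with all such algorithms at once. The next result shows that some loss is unavoidable in doing so, and that the factor in Theorem 3.6 has the optimal order.

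**Proposition 4.4** (A Logarithm Is Necessary). *Let $n$ be large and $t=\log n$. There are counts and an $\varepsilon$ on the $n$-vertex path, satisfying Assumption 2.2 and $\rho_{\max}\le1$, with the following property. If an $\varepsilon$-DP algorithm achieves $\max_{i,j}\mathrm{err}(i,j)\le\Lambda\rho_{\max}$ with probability at least $1-e^{-t}$ for all $\theta\in[-L,L]^V$, then $\Lambda=\Omega(\log n)$.*

## 5 Extension to Top-$k$ Identification

Suppose that the set $S^*$ of the $k$ best items is unique. Call $(i,j)$ a *crossing pair* if $i\in S^*$ and $j\notin S^*$.

**Corollary 5.1.** *If every crossing pair has $\theta_i-\theta_j>C_{\rm up}\log^9n\cdot\rho(i,j)$, then sorting the output of the pairwise plan recovers $S^*$ with probability at least $1-e^{-t}$. Conversely, suppose that $\|\theta\|_\infty\le L/2$ and some crossing pair has $\theta_i-\theta_j<\lambda\min\{\rho(i,j),1\}$. Then there is a $\theta'$ such that every $\varepsilon$-DP algorithm fails with probability greater than $e^{-t}$ under $\theta$ or $\theta'$.*

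The first claim follows from Theorem 3.5, and one release serves all values of $k$. For the second, the alternative in Theorem 4.3 has $\theta'_j>\theta'_i$, so we take $\mathcal Z=\{S^*\}$ in Eqn. (3).

## 6 Extension to Real-Valued Comparisons

Suppose instead that each label on $e$ is an independent variable in $[-4L,4L]$ with mean $\nabla\theta_e$. On a bipartite graph, this is the two-way fixed effects model.

Let $Y_e$ be the average label and $K=8L$. The conclusions of Lemma 3.1 then hold for all $m_e\ge1$. Appendix E uses only these conclusions and independence. Hence Theorems 3.5 and 3.6 hold on every connected graph *without* Assumption 2.2.

Theorem 4.3 also holds, with a smaller $\lambda=\lambda(L)$. Take labels in $\{-4L,4L\}$. Changing $\nabla\theta_e$ by $z$ then moves the success probability by $|z|/(8L)$ and costs at most $z^2/(12L^2)$ in KL divergence per label. Only the constants in Appendix D change.

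## 7 Related Works Beyond Ranking

**Covers and Routing:** Sparse covers are due to Awerbuch and Peleg (1990). The closest predecessor of Proposition 3.4 is Schild (2017), who builds regions around well-separated clusters in the resistance metric, with subpolynomial losses. Our metric has no Laplacian, and our losses are polylogarithmic. The proof borrows region growing from Seymour (1995), the counting used in metric Ramsey theory (Bartal et al. 2005), and submodular uncrossing, as used for isolating cuts (Li and Panigrahi 2020). Kalman and Krauthgamer (2021) study the related $\ell_p$ flow metrics. Oblivious routing controls congestion (Räcke 2002), or congestion and path length (Ghaffari et al. 2021). We must also control the energy of each individual flow.

**Private Data Release:** Ladders extend the binary tree mechanism (Dwork et al. 2010; Chan et al. 2011) from paths to general graphs. Their construction uses disjoint dual balls, as in primal–dual network design (Goemans and Williamson 1995). Optimality on every graph has been studied for private spanning trees by Hladík and Tětek (2024).

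## 8 Concluding Remarks

Once sensitivity is included in their cost, locally optimal weights describe the private difficulty of each pair on any comparison graph. One private score vector attains all these benchmarks up to polylogarithmic factors. We leave two matters unresolved. The best pairwise factor lies between $\log n$ and $\log^9n$. For binary labels, our upper bounds use only pairs that are compared $\Omega(\log n)$ times.

---

# Technical Appendix

## A Useful Facts

Each $h_e$ is even and convex, vanishes at zero, and is nondecreasing in $|z|$. It is therefore superadditive on $[0,\infty)$, and shifting or clipping a function does not increase its energy. Substituting $u=su'$ in the definition gives $h_e(sz)\le s^2h_e(z)$ for $s\ge1$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Lemma A.1** (Submodularity). $\mathcal E_\Omega(x\vee y)+\mathcal E_\Omega(x\wedge y)\le\mathcal E_\Omega(x)+\mathcal E_\Omega(y)$.

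*Proof.* Consider an edge $(u,v)$. If $x-y$ has the same sign at both ends, the edge contributes equally to both sides. Otherwise the new differences are $x_u-y_v$ and $y_u-x_v$. They lie between the two old differences and have the same sum, so convexity applies. ∎

**Lemma A.2** (Sharing a Boundary). *Let $y:V\to[0,\infty)$ vanish outside $\Omega$, and let the functions $\chi_k:\Omega\to[0,\infty)$ have disjoint supports. Let $y_k=\chi_k\wedge y$ on $\Omega$ and $y_k=0$ elsewhere. Then*
$$\sum_k\mathcal E(y_k)\le\sum_k\mathcal E_\Omega(\chi_k)+\mathcal E(y).$$

*Proof.* Consider an edge inside $\Omega$. If $\chi_k$ vanishes at an endpoint, then $|\nabla y_k|\le|\nabla\chi_k|$. At most one $\chi_k$ is positive at both endpoints, and for it $|\nabla y_k|\le\max\{|\nabla\chi_k|,|\nabla y|\}$. On an edge leaving $\Omega$, at most one $y_k$ is nonconstant, and $|\nabla y_k|\le|\nabla y|$. ∎

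**Lemma A.3** (Random Paths). *If $\rho(i,j)\le\alpha$, there is a random simple path from $i$ to $j$ whose edge-use probabilities $f$ satisfy $\|f\|\le\alpha$. If this path stays in a subgraph with probability at least $1/2$, then the hardness of $(i,j)$ in that subgraph is at most $2\alpha$.*

*Proof.* Decompose a locally optimal flow into paths and cycles that follow its direction on every edge, and discard the cycles. For the second claim, average the path conditionally on staying in the subgraph. This gives a unit flow bounded by $2f$ in absolute value. ∎

**Proof of Lemma 4.1.** Change the label means one at a time. Let $a_0$ and $a_1$ be the probabilities of $\{\mathcal M\in\mathcal Z\}$ given the two values of the current label. Since $e^\varepsilon-1\le2\varepsilon$, privacy gives $|a_1-a_0|\le2\varepsilon\min\{a_0,a_1\}+\delta$. Moving the mean by $\eta$ therefore changes the probability from $a$ to at most $(1+2\varepsilon|\eta|)a+\delta|\eta|\le e^{2\varepsilon|\eta|}(a+\delta|\eta|)$. Iterating proves the claim. ∎

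**Proof of Lemma 4.2.** For (a), take $u=|f_e|/\|f\|$ in the definition of $h_e(|\nabla x_e|)$ and sum over $e$.

For (b), if $i$ and $j$ are disconnected in $\Omega$, use $r$ times the indicator of the component of $i$. Otherwise, note that the least norm of a flow with demand $b$ is a norm on the space of feasible demands. By the Hahn–Banach theorem, there is an $x$ with $x_i-x_j=\rho_\Omega(i,j)$ and $\langle f,\nabla x\rangle\le\|f\|$ for all $f$ inside $\Omega$. Hence
$$\mathcal E_\Omega(x)=\max_{|f_e|\le\kappa_e}\Big(\langle f,\nabla x\rangle-\tfrac12\|f\|_c^2\Big)\le\max_{s\ge0}\Big(\max\{1,s\}-\tfrac{s^2}2\Big)=1.$$
Shift $x$ so that $x_j=0$, and clip it to $[0,r]$. ∎

## B Proof of Proposition 2.5

Let $z_1,\dots,z_d$ be an orthonormal basis of $\mathbb R^d$ with entries $\pm d^{-1/2}$. The items have features $0$, the $d$ coordinate vectors, and $z_1,\dots,z_d$. Compare each coordinate vector with $0$ exactly $m\ge d^2/L^2$ times, and set $\varepsilon=(md)^{-1/2}$. The only feasible weight vector for the pair $(z_a,0)$ is $z_a$, so its hardness is $t/\sqrt m$.

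Let $b=\sqrt{d/m}/8$. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ parameters in $\{0,b\}^d$ with pairwise Hamming distances at least $d/4$. Their scores are bounded by $b\sqrt d\le L$. Any two of them satisfy
$$\max_a|\langle z_a,\vartheta-\vartheta'\rangle|\ge\|\vartheta-\vartheta'\|_2/\sqrt d\ge b/2.$$
Let $\mathcal Z_\vartheta$ be the set of outputs whose error under $\vartheta$ is less than $b/4$ on every pair $(z_a,0)$. These sets are disjoint, so one of them has probability at most $e^{-d/8}$ under the zero parameter. Lemma 4.1 with $D=mdb/4$ gives $\mathbb P_\vartheta(\mathcal M\in\mathcal Z_\vartheta)\le e^{d/16}e^{-d/8}$. Finally, $b/4=\frac{\sqrt d}{32t}\cdot\frac t{\sqrt m}$. ∎

## C Proofs of Propositions 3.3 and 3.4

### C.1 Proof of Proposition 3.3

We construct one level. Given $U\subseteq T$ with $|U|\ge2$, we remove at least $|U|/16$ of its vertices and connect them to the remaining ones, with total load at most $16\Delta\kappa_e$ on each edge. After at most $R$ levels one vertex remains, and the loads sum to the bound in Eqn. (2).

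*Step 1: A concave program.* For each $v\in U$, place weights $a_p\ge0$, of total $s_v\le1$, on the simple paths $p$ in $\Omega$ from $v$ to $U\setminus\{v\}$. Let $F_{v,e}$ be the weight of those paths that use $e$, and let $F=\sum_vF_v$. Maximize
$$\Phi(a)=\sum_vs_v-\frac{\|F\|_c^2}{32\Delta^2}\qquad\text{subject to }F_e\le4\Delta\kappa_e\text{ for all }e.$$
(The usual arc formulation of this program has polynomial size.)

For $u\ge0$, the quantity $\inf_{z\ge0}(h_e(z)-uz)$ equals $-u^2/(2c_e)$ if $u\le\kappa_e$, and $-\infty$ otherwise. Apply this with $u=F_e/(4\Delta)$. The weights range over a compact convex set, so Sion's minimax theorem gives
$$\max\Phi=\inf_{z\ge0}\Big[\sum_eh_e(z_e)+\sum_{v\in U}\Big(1-\frac{d_v}{4\Delta}\Big)_+\Big].\tag{4}$$
Here $d_v$ is the shortest-path distance in $\Omega$ from $v$ to $U\setminus\{v\}$ under the edge lengths $z$.

*Step 2: The value is at least $3|U|/4$.* Fix $z$ and define the functions $x^v=(d_v/2-\mathrm{dist}_z(v,\cdot))_+$. Their supports are disjoint, because $(d_v+d_{v'})/2\le\mathrm{dist}_z(v,v')$.

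Moreover, $\sum_v|\nabla x^v_e|\le z_e$. If $e$ meets only one support, this holds because $x^v$ is 1-Lipschitz. If its endpoints $w,w'$ lie in the supports of $x^v$ and $x^{v'}$ with $v\ne v'$, the sum equals
$$\tfrac12(d_v+d_{v'})-\mathrm{dist}_z(v,w)-\mathrm{dist}_z(v',w')\le z_e.$$
Superadditivity now gives $\sum_v\mathcal E_\Omega(x^v)\le\sum_eh_e(z_e)$.

The function $x^v$ equals $d_v/2$ at $v$ and vanishes on the rest of $U$. By Lemma 4.2(a), $d_v/(4\Delta)\le\frac12\mathcal E_\Omega(x^v)+\frac14$. The bracket in Eqn. (4) is therefore at least
$$\sum_v\Big(\mathcal E_\Omega(x^v)+1-\tfrac12\mathcal E_\Omega(x^v)-\tfrac14\Big)\ge\tfrac34|U|.$$

*Step 3: Choosing the vertices to remove.* The $F_v$ are nonnegative, so $\sum_v\|F_v\|_c^2\le\|F\|_c^2$. At a maximizer, it follows that
$$\sum_v\Big[(1-s_v)+\frac{\|F_v\|_c^2}{32\Delta^2}\Big]\le\frac{|U|}4.$$
Thus at least half of the vertices have $s_v\ge1/2$ and $\|F_v\|_c\le4\Delta$. Call them good.

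Color the vertices of $U$ red or blue, independently and uniformly. Remove a good vertex if it is red and its paths ending at blue vertices have weight at least $1/4$. By symmetry, each good vertex is removed with probability at least $1/4$. The expected number removed is at least $|U|/8$, so with probability at least $1/16$ the number is at least $|U|/16$. Fix such a coloring.

For a removed $v$, normalize the weights of its paths to blue vertices. Let $g_v$ be the resulting average of path flows, and let $\mu_v$ be the distribution of the endpoint. Blue vertices are never removed. Also $|g_{v,e}|\le\min\{1,4F_{v,e}\}$, which gives $\|g_v\|_c\le16\Delta$ and $\sum_v|g_{v,e}|\le16\Delta\kappa_e$. ∎

### C.2 A Separation Lemma

**Lemma C.1.** *Let $\emptyset\ne S\subseteq\Omega$ and $a>0$. There are disjoint nonempty clusters $A_1,\dots,A_q\subseteq S$, each of $\rho_\Omega$-diameter at most $8Ja$, that cover at least half of $S$ and have the following property. For every $\mathcal K\subseteq\{1,\dots,q\}$ there are functions $\psi_k:\Omega\to[0,a]$, $k\in\mathcal K$, with disjoint supports, such that $\psi_k=a$ on $A_k$ and $\sum_{k\in\mathcal K}\mathcal E_\Omega(\psi_k)\le|\mathcal K|$.*

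*Proof.* Put $b=4a$.

*Step 1: An ordered family.* We prove the following by induction on $s=|S|$. There are disjoint clusters of diameter at most $2Jb$ that cover at least $s^{1-1/\ell}$ points, and functions $\varphi_k:\Omega\to[0,b]$, such that
$$\varphi_k=b\text{ on }A_k,\qquad\varphi_k=0\text{ on }A_{k'}\text{ for }k'>k,\qquad\mathcal E_\Omega(\varphi_k)\le\frac{\log_2s}{\ell}.\tag{5}$$
Since $s\le2^\ell$, these clusters cover at least half of $S$, and each energy is at most 1.

If $S$ has diameter at most $2Jb$, take $A_1=S$ and $\varphi_1\equiv b$. Otherwise, Lemma 4.2(b) and a shift give a function $x$ of energy at most 1 that takes both values $\pm Jb$ on $S$. After changing its sign if necessary, it is positive on at most $s/2$ points of $S$. For $r=1,\dots,J$, define
$$y_r=\min\{b,(x-(r-1)b)_+\},\quad I_r=\{v\in S:x_v\ge rb\},\quad O_r=\{v\in S:x_v>(r-1)b\}.$$
Since $\sum_r|\nabla y_r|\le|\nabla x|$ on every edge, we have $\sum_r\mathcal E_\Omega(y_r)\le1$.

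Along the chain $O_1\supseteq I_1\supseteq O_2\supseteq\dots\supseteq I_J\ne\emptyset$, the quantity $\nu(X)=\log_2(s/|X|)$ is nondecreasing and stays in $[1,\ell]$. Call $r$ bad if $\nu(O_r)<(1-1/\ell)\nu(I_r)$. Each bad index multiplies $\nu$ by more than $e^{1/\ell}$, so at most $\ell\log\ell\le J/4$ indices are bad. At least $\ell$ indices are not bad, and one of them has $\mathcal E_\Omega(y_r)\le1/\ell$. Because this $r$ is not bad,
$$|I_r|^{1-1/\ell}\ge|O_r|\,s^{-1/\ell}.$$

Apply the induction hypothesis to $I_r$ and to $S\setminus O_r$, which are both nonempty and smaller than $S$. List the clusters of $I_r$ first, and replace each of their functions $\varphi$ by $\varphi\wedge y_r$. Since $y_r=b$ on $I_r$ and $y_r=0$ on $S\setminus O_r$, the first two conditions in Eqn. (5) hold. The third follows from Lemma A.1 and $|I_r|\le s/2$. The number of covered points is at least
$$|I_r|^{1-1/\ell}+(s-|O_r|)^{1-1/\ell}\ge|O_r|s^{-1/\ell}+(s-|O_r|)s^{-1/\ell}=s^{1-1/\ell}.$$

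*Step 2: Uncrossing.* Every sublist also satisfies Eqn. (5), so we may relabel $\mathcal K$, in order, as $1,\dots,|\mathcal K|$. Let $M_0=0$ and $M_k=M_{k-1}\vee\varphi_k$. Summing Lemma A.1 over $k$ and telescoping gives
$$\sum_k\mathcal E_\Omega(\varphi_k\wedge M_{k-1})\le\sum_k\mathcal E_\Omega(\varphi_k)\le|\mathcal K|.$$
Define $\psi_k=\big(\frac12(M_k-M_{k-1})-a\big)_+$. Since $M_k-M_{k-1}=\varphi_k-\varphi_k\wedge M_{k-1}$, convexity gives
$$\mathcal E_\Omega(\psi_k)\le\tfrac12\mathcal E_\Omega(\varphi_k)+\tfrac12\mathcal E_\Omega(\varphi_k\wedge M_{k-1}).$$
These bounds sum to at most $|\mathcal K|$.

At each vertex, the increments $M_k-M_{k-1}$ are nonnegative and sum to at most $4a$. At most one exceeds $2a$, so the supports are disjoint. On $A_k$ we have $M_{k-1}=0$ and $M_k=4a$, so $\psi_k=a$. ∎

### C.3 Proof of Proposition 3.4

*Step 1: Regions with small overlap.* Apply Lemma C.1 with $S=\Omega=V$ and $a=10\alpha$, taking $\mathcal K$ to consist of all clusters. At least half of the resulting functions have energy at most 2. Keep these clusters with their functions, and repeat with $\mathcal K$ consisting of the remaining clusters. All clusters are kept within $\ell$ passes.

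Next, repeat the whole procedure with $S$ equal to the set of uncovered vertices and $\Omega=V$. Within $\ell$ repetitions, $V$ is partitioned into clusters $A$ of $\rho$-diameter at most $D:=80J\alpha$. Each cluster has a function $\psi\ge0$ with $\psi=10\alpha$ on $A$ and $\mathcal E(\psi)\le2$. Define its region to be $\Omega=\{\psi>0\}$. Regions from the same pass are disjoint, so each vertex lies in at most $\ell^2$ regions.

We now fix one triple $(A,\psi,\Omega)$.

*Step 2: Close pairs remain close inside the region.* Let $i\in A$ and $\rho(i,j)\le\alpha$, and take the random path of Lemma A.3. By Lemma 4.2(a), the expected total variation of $\psi$ along it is at most $5\alpha/2$. A path from $i$ that leaves $\Omega$ has variation at least $10\alpha$, which has probability at most $1/4$. Therefore
$$j\in\Omega\qquad\text{and}\qquad\rho_\Omega(i,j)\le2\alpha.\tag{6}$$

*Step 3: The cluster splits into few pieces inside the region.* Let $N$ be a maximal subset of $A$ whose pairwise $\rho_\Omega$-distances exceed $16JD$. We claim that $|N|\le2048J^2$.

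Apply Lemma C.1 to $N$ inside $\Omega$, with $a=2D$. Its clusters must be singletons $v_1,\dots,v_q$, with $q\ge|N|/2$. We obtain disjointly supported functions $\chi_k$ with $\chi_k(v_k)=2D$ and $\sum_k\mathcal E_\Omega(\chi_k)\le q$. We may assume that $q\ge2$.

The function $y=16J\psi$ equals $2D$ on $A$, vanishes outside $\Omega$, and has energy at most $512J^2$. Form the functions $y_k$ of Lemma A.2. Each $y_k$ equals $2D$ at $v_k$ and vanishes at every other $v_{k'}$. In the *whole* graph we have $\rho(v_k,v_{k'})\le D$, so Lemma 4.2(a) forces $\mathcal E(y_k)\ge3/2$. Lemma A.2 then gives
$$\tfrac32q\le q+512J^2,$$
which proves the claim.

*Step 4: The cover.* For each cluster and each $u\in N$, add the pair $(T_u,\Omega)$, where
$$T_u=\{v\in\Omega:\rho_\Omega(u,v)\le1300J^2\alpha\}.$$
Part 2 follows from the triangle inequality, and part 3 follows from Steps 1 and 3.

For part 1, let $\rho(i,j)\le\alpha$ and let $A$ be the cluster of $i$. By maximality, some $u\in N$ has $\rho_\Omega(u,i)\le16JD=1280J^2\alpha$. By Eqn. (6), both $i$ and $j$ lie in $T_u$. ∎

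## D Proof of Lower Bounds

**Proof of Theorem 4.3.** Let $x$ be given by Lemma 4.2(b) with $r=\min\{\rho(i,j),1\}$. Set $\theta'=\theta-\lambda x\in[-L,L]^V$ and $z=\lambda\nabla x$. Convexity gives $\mathcal E(\lambda x)\le1/5$. Since $h_e(z_e)\ge\frac{m_e}{2t}\min\{z_e^2,\varepsilon|z_e|\}$, we have
$$\sum_em_e\min\{z_e^2,\varepsilon|z_e|\}\le2t/5.\tag{7}$$

We hide the small changes with sampling noise and the large ones with privacy, a split that also underlies Canonne et al. (2019). Let $Q$ draw the labels according to $\theta'$ on edges with $|z_e|\le\varepsilon$, and according to $\theta$ elsewhere.

Two Bernoulli laws whose log-odds differ by $z_e$ have KL divergence at most $z_e^2/8$, and their means differ by at most $|z_e|/4$. By Eqn. (7), $D_{\rm KL}(\mathbb P_\theta\|Q)\le t/20$, and the means under $Q$ and $\mathbb P_{\theta'}$ are within $\ell_1$-distance $t/(10\varepsilon)$.

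The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that $P(A^c)+Q(A)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$ for every event $A$. Together with Lemma 4.1, it gives
$$\tfrac12e^{-t/20}\le\mathbb P_\theta(\mathcal M\notin\mathcal Z)+e^{t/5}\Big(\mathbb P_{\theta'}(\mathcal M\in\mathcal Z)+\tfrac t{10}e^{-t}\Big).$$
The left side of Eqn. (3) is therefore at least $\frac12e^{-t/4}-\frac t{10}e^{-t}$, which exceeds $2e^{-t}$ for $t\ge3$. For the last assertion, let $\mathcal Z$ be the set of outputs whose error on $(i,j)$ under $\theta$ is less than $\lambda r/2$. ∎

**Proof of Proposition 4.4.** We use the following theorem of Bairaktari et al. (2026); see also Harrison and Leeman (2026). For fixed $\varepsilon_0\in(0,1)$, every $\varepsilon_0$-DP algorithm that estimates all prefix sums of a binary string of length $N$ has worst-case expected maximum error $\Omega(\log^2N)$, even if it sees the whole string in advance.

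Let $a=\min\{L,1\}/n$. Give every edge of the path the same count $m\ge\max\{n/a^2,C_0\log n\}$, and let $\varepsilon=1/(am)$. Then $\rho_{\max}=ta\le1$.

Given $b\in\{0,1\}^{n-1}$, set $\theta_k=a(b_1+\dots+b_{k-1})$. Simulate labels from $\theta$, run the assumed algorithm, and output the numbers $(\hat\theta_k-\hat\theta_1)/a$, clipped to $[0,n]$.

Changing one bit changes the law of only $m$ labels, and moves each of their means by at most $a/4$. By Lemma 4.1, the procedure is $\frac12$-DP in $b$. Its expected maximum error is at most $\Lambda t+ne^{-t}=\Lambda\log n+1$. Hence $\Lambda=\Omega(\log n)$. ∎

## E Proof of Upper Bounds

**Proof of Lemma 3.1.** Drop the subscript $e$. If $\bar W$ increases by one, then $Y$ increases by
$$\frac1{\bar W+1}+\frac1{m-\bar W}\le\frac2{k+1}\le\frac Km.$$

Let $W\sim\mathrm{Bin}(m,p)$ be the unclipped count and $q=1-p$, so that $p,q\ge\beta$. From $H_W=\int_0^1\frac{1-s^W}{1-s}\,ds$ we obtain
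$$\mathbb EH_W=\int_q^1\frac{1-u^m}{1-u}\,du=\sum_{r=1}^m\frac{1-q^r}r,\qquad\mathbb E[H_W-H_{m-W}]=\sum_{r=1}^m\frac{p^r-q^r}r.$$
The corresponding infinite series equals $\log(p/q)=\nabla\theta_e$, and its tail is at most $e^{-\beta m}/\beta$ in absolute value.

By the Chernoff bound, clipping occurs with probability at most $2e^{-\beta m/8}$. It changes the statistic by at most $2m$. The bias is thus at most $(4m+1/\beta)e^{-\beta m/8}$, which is at most $1/(n\sqrt m)$ under Assumption 2.2. ∎

**Lemma E.1.** *With either plan, Algorithm 1 is $\varepsilon$-DP. With probability at least $1-e^{-t}$, every $\Delta$-ladder of the plan and all items $i,j$ in it satisfy*
$$|(x_i-x_j)-(\theta_i-\theta_j)|\le C(R+\Gamma)\Delta.$$

*Proof.* *Privacy.* Change one label on $e$. By Lemma 3.1, the shifts of the statistics $\langle g_v,Y\rangle$, divided by their Laplace scales, sum to at most
$$\sum_{\text{ladders}}\sum_v\frac{K|g_{v,e}|}{m_e}\cdot\frac t{K\Gamma\Delta}=\frac\varepsilon\Gamma\sum_{\text{ladders}}\sum_v\frac{|g_{v,e}|}{\Delta\kappa_e}\le\varepsilon.$$
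Thus the joint density of the $Z_v$ changes by a factor of at most $e^\varepsilon$. The remaining steps are post-processing.

*Accuracy.* Fix a ladder and let $\eta_u=\langle g_u,Y-\nabla\theta\rangle$. Let $\pi_v(u)$ be the probability that the Markov chain with transitions $\mu$, started at $v$, visits the non-root vertex $u$. Each step moves to a later level, so $\pi_v(u)\le1$ and $\sum_u\pi_v(u)\le R$. Unrolling Step 4 gives
$$x_v-(\theta_v-\theta_{\rm root})=\sum_u\pi_v(u)\eta_u+\sum_u\pi_v(u)\xi_u.\tag{8}$$
There are at most $n^2$ scales, so the plan has at most $n^3B$ flows. Set $s=t+\log(4n^3B)=O(t)$.

By Lemma 3.1 and the Cauchy–Schwarz inequality, $|\mathbb E\eta_u|\le\|g_u\|_c$. The squared sensitivities of $\eta_u$ to the individual labels sum to at most
$$\sum_em_e\Big(\frac{K g_{u,e}}{m_e}\Big)^2=\frac{K^2\|g_u\|_c^2}t.$$
By McDiarmid's inequality, except with probability $2e^{-s}$,
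$$|\eta_u|\le\big(1+K\sqrt{s/(2t)}\big)\|g_u\|_c=O(\Delta).$$
When this holds for all $u$, the first sum in Eqn. (8) is $O(R\Delta)$.

For the second sum, let $b=K\Gamma\Delta/t$. Then
$$\mathbb E\exp\Big(\frac1{2b}\sum_u\pi_v(u)\xi_u\Big)=\prod_u\Big(1-\frac{\pi_v(u)^2}4\Big)^{-1}\le e^{R/3}.$$
Except with probability $2e^{-s}$, the sum is therefore at most $2b(s+R/3)=O(\Gamma\Delta)$ in absolute value, where we used $R=O(t)$.

The total failure probability is at most $4n^3Be^{-s}=e^{-t}$. ∎

We also use the following consequence of Step 6. Suppose that $|D_{ij}-(\theta_i-\theta_j)|\le\Lambda\tau_{ij}$ for all pairs. Then $\theta$ is feasible with objective value at most $\Lambda$, so the triangle inequality gives
$$\mathrm{err}(i,j)\le\min\{2\Lambda\tau_{ij},4L\}.\tag{9}$$

**Proof of Theorem 3.6.** The single ladder has $\Delta=\rho_{\max}$, and $\Gamma\le16R$ by Eqn. (2). Apply Lemma E.1 and Eqn. (9). ∎

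**Proof of Theorem 3.5.** We first check that every pair is assigned to a ladder. Let $(i,j)$ have scale $\alpha$. Its random path from Lemma A.3 uses $e$ with probability at most $\alpha w_e$. It therefore uses an edge outside $G_\alpha$ with probability at most $|E|/n^2\le1/2$. Hence the pair has hardness at most $2\alpha$ in $G_\alpha$. By Propositions 3.4 and 3.3, it lies in a ladder with
$$\Delta=5200J^2\alpha\le10400J^2\rho(i,j).$$

Next, we bound the congestion on an edge $e$. Scales with $\alpha w_e<n^{-2}$ do not use $e$. At every other scale, at most $B$ ladders use it. By Eqn. (2), and since $\Delta\ge\alpha$ and $\kappa_e\ge w_e$, each of them contributes at most
$$\min\{16R,\ n/(\alpha w_e)\}.$$
At most $3\ell$ scales satisfy $n^{-2}\le\alpha w_e\le n$. Over all larger scales, the second bound sums to at most 2. Thus
$$\Gamma\le B(48R\ell+2)=O(J^2\ell^4).$$

By Lemma E.1, with probability at least $1-e^{-t}$, Eqn. (9) holds with $\tau_{ij}=\rho(i,j)$ and
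$$\Lambda=O(J^4\ell^4)=O(\ell^8\log^4\ell)=O(\log^9n).$$
This proves the theorem. ∎
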